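# Universal Laws of Outlier Propagation: Completeness and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Ebtekar, Wang and Janzing proposed randomness deficiency as a universal outlier score and found two laws that it obeys in a causal Bayesian network. We ask for *all* laws that relate the scores of sets of variables. For a single root cause, we give a complete list on every directed acyclic graph: a graphical criterion says when one score is bounded by another, and every pattern respecting these bounds is produced by some intervention, up to an additive constant. For any number of root causes, we give complete lists for the marginal and mechanism scores, and for all scores on bounded alphabets. The first of these determines exactly which root causes are compatible with given marginal scores. Without such restrictions no finite list exists, already for two root causes on a fixed graph with 26 nodes. Whether one given mechanism can explain a list of scores is decidable in polynomial time. Whether two given mechanisms can do so is undecidable.

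## 1 Introduction

A fault in a complex system rarely stays where it started. Monitoring reports outliers at many variables, and root cause analysis has to work backward from their scores to the mechanisms that failed. This requires laws that say which patterns of scores a failure can produce. We call a law *universal* if it depends only on the causal graph, and not on the distributions or data types.

### 1.1 Outlier scores from randomness deficiency

Budhathoki et al. (2022) score an observation by the negative logarithm of a p-value for a chosen feature. Ebtekar et al. (2025) avoid choosing a feature by using the randomness deficiency

$$\delta(x)=-\log P(x)-K(x\mid P^*),$$

where $K$ is prefix Kolmogorov complexity and $P^*$ is a shortest program for $P$. Up to a constant, it dominates the logarithm of every lower semicomputable e-value.

### 1.2 Known laws of propagation

Under the algorithmic Markov condition (Janzing and Schölkopf, 2010), Ebtekar et al. prove two laws. The joint deficiency is the sum of the deficiencies of the mechanisms. If only one mechanism is anomalous, no variable has a larger deficiency than that mechanism. The second law extends the conservation of randomness of Levin (1984).

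Conditional scores are hard to estimate, so laws for marginal scores are of particular interest. For scores based on p-values, Orchard et al. (2025) locate a root cause at a jump of the marginal scores, and Orchard et al. (2026) use jumps to falsify causal graphs. These guarantees assume that the graph is a polytree. On other graphs an effect can outscore its root cause, as Li et al. (2025) show for linear models.

### 1.3 Limitations of current results

These results do not say whether further laws exist, or what replaces the rule about jumps on a general graph. The closest completeness theorem we know is due to Ibinson et al. (2007): the relative entropies between the marginals of two unconstrained distributions obey no inequality other than monotonicity. That theorem involves no causal structure.

### 1.4 Our contributions

We determine all the laws in three settings, each on every directed acyclic graph (DAG). We then show that the unrestricted problem has no such solution.

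| Root causes | Scores | Alphabets | Result |
|---|---|---|---|
| one | all sets of variables | arbitrary | complete finite list (Theorem 3.3) |
| any number | variables and mechanisms | arbitrary | complete list, one inequality per node (Theorem 3.5) |
| any number | all sets of variables | bounded | complete finite list (Theorem 5.2, Corollary 5.3) |
| two | all sets of variables | arbitrary | no finite list; attainability is undecidable (Theorem 4.1) |

Section 2 defines laws and collects the tools. Section 3 gives the first two lists and Section 4 the impossibility result. Section 5 treats relative entropy, Mahalanobis distance and bounded alphabets. Full proofs are in the supplementary material.

## 2 Key ingredients

### 2.1 Graphs and networks

Let $G$ be a DAG on $V=\{1,\dots,n\}$. We write $\mathrm{pa}(j)$ for the parents of $j$, and $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$ for its *family*. The set $\mathrm{An}(S)$ consists of $S$ and all its ancestors. A set $B$ is *ancestral* if $\mathrm{An}(B)=B$. Its *moral graph* $M(B)$ is the undirected graph on $B$ that joins two nodes if both lie in $\mathrm{fa}(j)$ for some $j\in B$.

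A *network* $P$ gives each node a finite alphabet of strings and a mechanism $P(x_j\mid x_{\mathrm{pa}(j)})$ with rational entries. An *observation* is a pair $(P,x)$ with $P(x)>0$. We let $L\ge2$ bound the lengths of the strings in the alphabets.

Logarithms have base 2. The symbols $\stackrel{+}{\le}$ and $\stackrel{+}{=}$ hide additive constants. These constants, and those in $O(\cdot)$, may depend on $n$ and the universal machine, but not on $P$ or $x$. For a vector $w$ we put $w(J)=\sum_{j\in J}w_j$.

### 2.2 The profile of an observation

The *profile* of $(P,x)$ is the set function

$$\delta(S)=-\log P(x_S)-K(x_S\mid P^*),\qquad \delta(\emptyset)=0 .$$

Every set is scored with knowledge of the whole network. All set functions in this paper vanish at $\emptyset$, and we write $d(D\mid C)=d(D\cup C)-d(C)$. The *mechanism scores*, *marginal scores* and *Markov defect* are

$$a_j=\delta(\{j\}\mid \mathrm{pa}(j)),\qquad b_j=\delta(\{j\}),\qquad \mu=\delta(V)-a(V).$$

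Under the assumptions of Ebtekar et al., $a_j$ agrees with their conditional deficiency up to a constant, and their decomposition theorem reads $\mu\stackrel{+}{=}0$. We keep $\mu$ as an explicit error term.

**Lemma 2.1 (Basic properties).** *Every observation satisfies the following.*

1. *If $T\subseteq S$, then $\delta(T)\stackrel{+}{\le}\delta(S)$.*
2. *If $C\subseteq C'$ and $P(x_D\mid x_{C'})=P(x_D\mid x_C)$, then $\delta(D\mid C)\stackrel{+}{\le}\delta(D\mid C')$.*
3. *For every $S$, we have $a(\{j:\mathrm{fa}(j)\subseteq S\})\stackrel{+}{\le}\delta(S)$. For ancestral $B$, we have $\delta(B)\stackrel{+}{\le}a(B)+\mu$.*
4. *For every $S$ there is an observation $(P,y)$ with $y_S=x_S$ whose profile $e$ satisfies $e(V)\stackrel{+}{\le}\delta(S)$.*

Parts 1 and 4 are standard facts about conservation of randomness (Levin, 1984; Shen et al., 2017). The lemma gives $a_j\stackrel{+}{\ge}0$ and $\mu\stackrel{+}{\ge}0$.

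### 2.3 Root causes and laws

The anomaly left unexplained by a set $R$ of mechanisms is

$$\varepsilon_R=\max\{1,\ \delta(V)-a(R)\}=\max\{1,\ \mu+a(V\setminus R)\}.$$

Thus $\varepsilon_R=O(1)$ says that the Markov defect and all mechanism scores outside $R$ are bounded.

**Definition 2.2 (Laws and attainable lists).** A *law* for $(G,R)$ is an inequality

$$\sum_S\gamma_S\,\delta(S)\ge-O(\varepsilon_R+\log L)$$

with fixed real coefficients that holds for all observations.

A *list* assigns a number $d(S)$ to each set in a family $\mathcal F\ni\emptyset$. It is *attainable with root causes in $R$* if there are observations with profiles $\delta_m$, and scales $t_m>0$, such that

$$\delta_m(S)/t_m\to d(S)\quad(S\in\mathcal F),\qquad (\varepsilon_R+\log L)/t_m\to0 .$$

The term $\log L$ is the usual tolerance in inequalities for Kolmogorov complexity. Our completeness theorems do not need it.

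An *intervention on $R$* is a network $Q$ obtained by replacing the mechanisms in $R$, with support contained in that of $P$. We take $Q$ to be computable from $P$ by a fixed program. In our constructions this is arranged by starting every string in the alphabets with a header that lists the parameters.

**Lemma 2.3 (Samples from an intervention).** *Let $x$ be drawn from an intervention $Q$ on $R$. With probability at least $0.99$, we have $\varepsilon_R=O(1)$ and*

$$\delta(S)\stackrel{+}{=}\log\frac{Q(x_S)}{P(x_S)}\quad\text{for all }S.$$

### 2.4 The entropy cone

Let $\mathcal H_N$ be the closure of the set of entropy functions $h(I)=H(Y_I)$, $I\subseteq[N]$, of $N$ random variables with finite ranges. It is a convex cone (Zhang and Yeung, 1997). Section 4 uses three further results.

- **Matúš (2007).** The cone $\mathcal H_4$ is not polyhedral.
- **Yashfe (2025, Theorem 1).** No algorithm decides, given $N$ and an integer-valued $h$, whether $h\in\mathcal H_N$.
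- **Chan (2003).** Every linear form that is nonnegative on $\mathcal H_N$ is a sum of two forms. One is nonnegative on $\mathcal H_N$ and vanishes on additive set functions. The other is a nonnegative combination of the forms $h([N])-h([N]\setminus\{i\})$.

Let $\hat h(I)=\sum_{i\in I}h(\{i\})-h(I)$ be the multi-information, and let $\mathcal M_N$ be the closure of $\{\hat h:h\in\mathcal H_N\}$. A form $\phi$ that vanishes on additive functions satisfies $\phi(h)=-\phi(\hat h)$. Chan's theorem therefore gives

$$h\in\mathcal H_N\iff \hat h\in\mathcal M_N\ \text{ and }\ h([N])\ge h([N]\setminus\{i\})\text{ for all }i.\tag{1}$$

## 3 Complete laws of propagation

### 3.1 One root cause

**Definition 3.1 (Screening).** Let $J(T,S)$ be the set of $j\in\mathrm{An}(T)$ for which $M(\mathrm{An}(T))$ contains a path from $\mathrm{fa}(j)$ to $T$ with no node in $S$. A single node counts as a path. We say that $S$ *screens $T$ from $r$* if $r\notin J(T,S)$.

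Equivalently, a new parent attached to $r$ is d-separated from $T\setminus S$ by $S\cap\mathrm{An}(T)$.

**Theorem 3.2 (Conservation law).** *For every observation and all $S,T\subseteq V$,*

$$\delta(T)\stackrel{+}{\le}\delta(S)+a(J(T,S))+\mu .$$

The anomaly at $T$ must either be visible at $S$ or come from mechanisms that $S$ does not screen. Taking $S=\emptyset$ recovers the law that weak outliers do not cause stronger ones. With one root cause, nothing else constrains the scores.

**Theorem 3.3 (Completeness for one root cause).** *A list $d$ on $\mathcal F$ is attainable with root cause $r$ if and only if*

$$d(T)\le d(S)\quad\text{whenever }S,T\in\mathcal F\text{ and }S\text{ screens }T\text{ from }r.\tag{2}$$

*In that case there are a network $P$ and an intervention $Q$ on $r$ such that*

$$\log\frac{Q(x_S)}{P(x_S)}=\lceil d(S)\rceil\quad\text{for all }S\in\mathcal F\text{ and all }x\text{ with }Q(x)>0 .$$

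By Lemma 2.3, a typical sample from $Q$ has the prescribed scores up to an additive constant. Taking $\mathcal F=2^V$ and applying Farkas' lemma shows that every law for $(G,\{r\})$ is a nonnegative combination of the inequalities (2). These can be checked with one graph search per pair of listed sets.

The construction combines two ideas from cryptography. One is the chaining of one-time pads along an undirected path, as in private transmission over networks (Franklin and Yung, 1995; Renault et al., 2014). The other is secret sharing for general access structures (Ito et al., 1987), which Ibinson et al. also use.

### 3.2 Marginal scores with any number of root causes

**Definition 3.4 (Bottlenecks).** A node $c\in\mathrm{An}(t)\setminus\{t\}$ is a *bottleneck* of $t$ if every directed path from $\mathrm{An}(c)$ to $t$ visits $c$. Let $C_t$ be the set of bottlenecks of $t$ that are not ancestors of another bottleneck of $t$. Put $W_t=\mathrm{An}(t)\setminus\mathrm{An}(C_t)$.

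Paths that bypass the root cause also underlie the analysis of linear models by Li et al. (2025).

**Theorem 3.5 (Completeness for marginal scores).** *Every observation satisfies*

$$b_t\stackrel{+}{\le}b(C_t)+a(W_t)+2\mu\quad\text{for all }t.\tag{3}$$

*Conversely, let $\alpha,\beta\in\mathbb R_{\ge0}^V$ satisfy $\beta_t\le\beta(C_t)+\alpha(W_t)$ for all $t$, and $\beta_t=\alpha_t$ for parentless $t$. Then there are a network and an intervention on $\{j:\alpha_j>0\}$ whose samples satisfy, with probability at least $0.99$,*

$$a_j\stackrel{+}{=}\alpha_j,\qquad b_j\stackrel{+}{=}\beta_j\quad\text{for all }j,\qquad\mu\stackrel{+}{=}0 .$$

We say that the marginal scores $\beta$ *jump* at $t$ if $\beta_t>\beta(C_t)$.

**Corollary 3.6 (Root causes compatible with marginal scores).** *A nonnegative list $\beta$ of marginal scores is attainable with root causes in $R$ if and only if $R$ meets $W_t$ for every $t$ at which $\beta$ jumps.*

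On a polytree, $C_t=\mathrm{pa}(t)$ and $W_t=\{t\}$, so a jump identifies a faulty mechanism. This is the counterpart for deficiencies of the rule of Orchard et al. (2025). On a general DAG, one compares $t$ with $C_t$, and a jump locates a fault within $W_t$. The corollary shows that no sharper conclusion follows from the graph and the marginal scores.

**Example 1 (An invisible root cause).** Take the edges $1\to2$, $1\to3$ and $2\to3$, as in Example 5 of Ebtekar et al. Here $C_3=\{1\}$ and $W_3=\{2,3\}$. Apart from nonnegativity, the complete laws are

$$b_1=a_1,\qquad b_2\le b_1+a_2,\qquad b_3\le b_1+a_2+a_3 .$$

They allow $b_2=0$ together with $b_3=a_2=m$. To realize this, let $X_1$ and $N_2$ be uniform $m$-bit words, let $X_2=X_1\oplus N_2$ and $X_3=X_1\oplus X_2$, and intervene by setting $N_2=0^m$.

## 4 Two root causes

Theorems 3.3 and 3.5 suggest that a finite list might cover all scores and any number of root causes. This fails at the next case.

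Let $G_N$ be the DAG with the following nodes:

- parentless nodes $r_1,r_2,u_1,\dots,u_N$;
- for each $i\in[N]$, a node $z_i$ with parents $u_i$ and $r_1$;
- for each $I\subseteq[N]$, a *verifier* $v_I$ whose parents are $r_2$, the $z_i$ with $i\in I$, and the $u_i$ with $i\notin I$.

**Theorem 4.1 (No finite list, and undecidability).**

1. *On the 26-node graph $G_4$ with $R=\{r_1,r_2\}$, no finite set of laws generates all laws by nonnegative combinations.*
2. *No algorithm decides, given a DAG, two of its nodes and a list of integer scores, whether the list is attainable with root causes in these two nodes.*

Both parts follow from an exact embedding of the multi-information cone. Put $Z_I=\{z_i:i\in I\}$ and $Z_I^+=Z_I\cup\{v_I\}$. Let $S_0$ consist of all nodes $z_i$ and $v_I$.

**Proposition 4.2 (Scores encode the entropy cone).** *Let $g$ be a set function on $[N]$ that vanishes on singletons. The list*

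$$d(Z_I)=g(I),\qquad d(Z_I^+)=d(S_0)=g([N])\qquad(I\subseteq[N])\tag{4}$$

*is attainable on $G_N$ with root causes in $\{r_1,r_2\}$ if and only if $g\in\mathcal M_N$.*

The difficulty is that a deficiency is a negative log-likelihood minus a complexity, and the likelihood term can normally absorb any constraint on the complexities. Indeed, by Theorem 3.3, the scores $d(Z_I)$ alone can form any monotone function.

The verifiers remove this freedom. When their scores are as in (4), we can replace the values outside $S_0$ so that they add nothing to the score of any $Z_I$. Given these values, the likelihood of the $z_i$ is a product. Its logarithm cancels from the multi-information, and only complexities remain.

## 5 Relation to computable anomaly scores

### 5.1 Relative entropy

Let $Q$ be an intervention on $R$. Apply Lemma 2.3 to $m$ independent samples and use the law of large numbers. This shows that $S\mapsto\mathrm{KL}(Q_S\|P_S)$ is attainable with root causes in $R$. Relative entropies therefore obey every law exactly.

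Conversely, the constructions for Sections 3 and 4 are interventions with prescribed log-likelihood ratios. Their characterizations thus also hold for limits of rescaled relative entropies. The classical case of the theorem of Ibinson et al. is Theorem 3.3 for a star with unobserved center $r$. On that graph, $S$ screens $T$ exactly when $T\subseteq S$.

### 5.2 Cheapest explanations and bounded alphabets

Many scores measure the cost of the cheapest explanation of an observation. A *cost network* has arbitrary alphabets and functions $c_j(y_{\mathrm{fa}(j)})\in[0,\infty]$. For every value of the parents, some $y_j$ must have cost zero. The *cost profile* of a configuration $x$ of finite cost is

$$d(S)=\inf\Big\{\sum_jc_j(y_{\mathrm{fa}(j)}):\ y_S=x_S\Big\}.$$

**Example 2 (Mahalanobis distance).** For a linear Gaussian model $X=AX+N$ with noise variances $\sigma_j^2$, take $c_j=(y_j-(Ay)_j)^2/\sigma_j^2$. Then $d(S)=x_S^{T}\Sigma_{SS}^{-1}x_S$.

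In this subsection and in Appendix E, $a_j$ denotes $d(\{j\}\mid\mathrm{pa}(j))$.

**Definition 5.1 (Modules).** A nonempty set $J$ is an *$S$-module* if every edge between $J$ and $\mathrm{An}(J)\setminus J$, in either direction, starts in $S$. Its score is

$$d_S(J)=d\big(\mathrm{An}(J)\setminus(J\setminus S)\big)-a\big(\mathrm{An}(J)\setminus J\big).$$

A module communicates with its other ancestors only through observed variables. Its score is the part of its anomaly that remains visible when its unobserved variables are dropped. Modules correspond to the identifiable factors of Tian and Pearl (2002).

**Theorem 5.2 (Completeness for cost profiles).** *A set function $d$ is a cost profile on $G$ if and only if it has the following three properties.*

- **Monotonicity.** *If $T\subseteq S$, then $d(T)\le d(S)$.*
- **Additivity.** *If $B$ is ancestral, and $E,E'\subseteq B$ are disjoint with no edge of $M(B)$ between them, then*
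$$d(B\setminus E)+d(B\setminus E')=d(B)+d(B\setminus(E\cup E')).$$
- **Packing.** *For every $S$, and all weights $\lambda_J\ge0$ on the $S$-modules with $\sum_{J\ni j}\lambda_J\le1$ for each $j$,*
$$\sum_J\lambda_J\,d_S(J)\le d(S).$$

*Alphabets of size $2^n+2$ suffice to realize every such $d$.*

The admissible weights form a polytope, so finitely many packing inequalities suffice. The converse adapts the representation of totally balanced games as minima of additive games (Kalai and Zemel, 1982). Here the minimum must be implemented by local mechanisms.

**Corollary 5.3 (Bounded alphabets).** *If all alphabets have at most $q\ge2$ elements, the profile $\delta$ is within $O(\log q)$ of a function with these three properties. Conversely, every such function is within $O(1)$ of the profile of an observation with $q=2^n+2$ and $\mu\stackrel{+}{=}0$.*

The passage from probabilities to costs is tropicalization in the sense of Pachter and Sturmfels (2004).

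**Example 3 (Triangle).** Let each pair of three observed variables share its own independent source. The three ancestor sets are modules, and weights $1/2$ give

$$d(\{1\})+d(\{2\})+d(\{3\})\le2\,d(\{1,2,3\}).$$

This is the logarithmic form of the inequality of Finner (1992).

**Example 4 (Packing fails on large alphabets).** Let $U_1,U_2,U_3$ be uniform $m$-bit words, and let $Z_i$ be the XOR of the two words other than $U_i$. Let $Y_i=U_i\oplus Z_i$, except that its mechanism outputs $0^m$ with probability $2^{-m}$. Intervene by setting every $Y_i=0^m$, and let $S$ consist of all $Z_i$ and $Y_i$.

The word $U_1\oplus U_2\oplus U_3$ is uniform and independent of $(Z_1,Z_2,Z_3)$, so a typical sample has $\delta(S)\stackrel{+}{=}m$. Yet each of the three disjoint modules $\{U_i,Y_i\}$ also has score $m$, up to a constant. Deficiencies can therefore follow patterns that no cost profile reproduces.

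## 6 Conclusions

On every causal DAG, the universal laws of outlier propagation have an explicit finite description if there is one root cause, if only marginal and mechanism scores are used, or if the alphabets are bounded. With two root causes and unrestricted joint scores, the laws encode all information inequalities. No finite list then suffices, and attainability is undecidable.

Our constants depend on the number of nodes, and our realizations are designed for the worst case. Particular model classes can obey stronger laws. The completeness theorems identify exactly which conclusions require such additional assumptions.

# Supplementary Material

## A Basic properties of profiles

**Proof of Lemma 2.1.** Put $k(S)=K(x_S\mid P^*)$. Up to additive constants, $k$ is monotone and submodular (Shen et al., 2017).

*Part 1.* Describe $x_S$ by a shortest program for $x_T$, followed by a Shannon–Fano codeword for $P(\cdot\mid x_T)$. This gives $k(S)\stackrel{+}{\le}k(T)-\log P(x_S\mid x_T)$.

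*Part 2.* The likelihood terms on the two sides agree, and $k(D\mid C')\stackrel{+}{\le}k(D\mid C)$.

*Part 3.* Add the elements of $S$ one at a time in topological order. Each increment of $\delta$ is at least $-O(1)$ by part 1. If $\mathrm{fa}(j)\subseteq S$, the earlier elements are nondescendants of $j$ and include its parents. The increment is then at least $a_j-O(1)$ by part 2. This proves the first claim.

Adding $V\setminus B$ to an ancestral set $B$ in the same way gives $\delta(V)-\delta(B)\stackrel{+}{\ge}a(V\setminus B)$. This is the second claim.

*Part 4.* Draw $y$ from $P(\cdot\mid x_S)$. By the coding theorem,

$$\mathbf E\,2^{e(V)}\le\frac{1}{P(x_S)}\sum_{y:\,y_S=x_S}2^{-K(y\mid P^*)}\le O(1)\,\frac{2^{-k(S)}}{P(x_S)}=O(1)\,2^{\delta(S)}.$$

Some $y$ in the support does not exceed the mean. ∎

**Proof of Lemma 2.3.** Put $\rho(S)=-\log Q(x_S)-k(S)$. Since $Q$ is computable from $P$, the proof of part 1 above gives $0\stackrel{+}{\le}\rho(S)\stackrel{+}{\le}\rho(V)$. Kraft's inequality gives $\mathbf E_Q2^{\rho(V)}\le1$, so $\rho(V)\le7$ with probability at least $0.99$.

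On this event, $\delta(S)\stackrel{+}{=}\log(Q(x_S)/P(x_S))$ for all $S$. Consequently

$$a_j\stackrel{+}{=}\log\frac{Q(x_j\mid x_{\mathrm{pa}(j)})}{P(x_j\mid x_{\mathrm{pa}(j)})}.\tag{5}$$

Summing over $j\in R$ gives $a(R)\stackrel{+}{=}\delta(V)$. ∎

## B One root cause

**Proof of Theorem 3.2.** Let $B=\mathrm{An}(T)$ and $C=S\cap B$. Let $D$ be the union of the components of $M(B)-C$ that meet $T$. Then $T\subseteq C\cup D$, and

$$J:=J(T,S)=\{j\in B:\mathrm{fa}(j)\cap D\ne\emptyset\}.$$

In the factorization $P(x_B)=\prod_{j\in B}P(x_j\mid x_{\mathrm{pa}(j)})$, every factor involving $D$ involves only $C\cup D$. Hence $P(x_D\mid x_{B\setminus D})=P(x_D\mid x_C)$. Parts 1, 2 and 3 of Lemma 2.1 give, in this order,

$$\delta(T)-\delta(S)\stackrel{+}{\le}\delta(D\mid C)\stackrel{+}{\le}\delta(B)-\delta(B\setminus D)\stackrel{+}{\le}a(B)+\mu-a(B\setminus J).$$

The right side equals $a(J)+\mu$. ∎

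**Lemma B.1 (Sending one bit).** *Suppose $S$ does not screen $T$ from $r$, and mechanism $r$ privately holds a bit $s$. There are mechanisms on $G$ under which $X_T$ determines $s$, while the distribution of $X_S$ does not depend on $s$.*

*Proof.* Take a path $p_0,\dots,p_k$ in $M(\mathrm{An}(T))$ that avoids $S$, with $p_0\in\mathrm{fa}(r)$ and $p_k\in T$. For $1\le i\le k$, choose $j_i\in\mathrm{An}(T)$ whose family contains $p_{i-1}$ and $p_i$.

Each node $p_i$ draws a uniform key bit $\kappa_i$ and includes it in its value. Node $r$ forms the message $m_0=s\oplus\kappa_0$, and node $j_i$ forms $m_i=\kappa_{i-1}\oplus\kappa_i$. Each key used here belongs to the node itself or to a parent. Every node includes in its value the messages it forms and all messages in the values of its parents. Keys are not forwarded.

Since $r$ and all $j_i$ lie in $\mathrm{An}(T)$, the tuple $X_T$ contains all messages. It also contains $\kappa_k$. The XOR of these bits is $s$.

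The set $S$ holds no key, so $X_S$ is a function of $(m_0,\dots,m_k)$. This vector is uniform for either value of $s$. ∎

**Proof of Theorem 3.3.** If $r\notin J(T,S)$, Theorem 3.2 gives $\delta(T)\stackrel{+}{\le}\delta(S)+\varepsilon_{\{r\}}$. Dividing by $t_m$ and taking limits proves that (2) is necessary.

Now assume (2). Every set screens $\emptyset$, so $d\ge0$. Rounding up preserves (2), so we may assume that $d$ is integer-valued.

For each level $l=1,\dots,\max d$, call a set $S\in\mathcal F$ *high* if $d(S)\ge l$, and *low* otherwise. The empty set is low. By (2), no low set screens a high set.

Mechanism $r$ draws a private bit $s_l$. Independently for each high $T$, it draws bits $s_{l,T,S}$ indexed by the low sets $S$, uniformly subject to

$$\bigoplus_{S\text{ low}}s_{l,T,S}=s_l .$$

It sends $s_{l,T,S}$ using Lemma B.1 for the pair $(T,S)$, with fresh keys. The value of a node is the tuple of its values in all these transmissions. Different levels are independent. Under $P$ the bits $s_l$ are uniform, and under $Q$ they are zero. Only mechanism $r$ differs between $P$ and $Q$.

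A high set recovers $s_l$. Level $l$ therefore contributes a factor of exactly 2 to its likelihood ratio on the support of $Q$.

Fix a low set $S$ and condition on all the bits sent at level $l$. The transmissions are then independent. What $S$ sees of those indexed by $(T,S)$ has a fixed distribution. Its conditional distribution thus depends only on the bits $s_{l,T,S'}$ with $S'\ne S$. These bits are jointly uniform whatever $s_l$ is, so level $l$ contributes a factor of 1.

A set $S$ is high at exactly $d(S)$ levels, which gives the stated ratio. Applying the construction to the lists $md$ and using Lemma 2.3 proves attainability. ∎

## C Marginal scores

We first record three facts about bottlenecks of a node $t$.

**(a)** *Two bottlenecks with a common ancestor are comparable. In particular, the sets $\mathrm{An}(c)$, $c\in C_t$, are disjoint.* A directed path from the common ancestor to $t$ must visit both.

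**(b)** *We have $J(\{t\},C_t)\subseteq W_t$.* Let $c\in C_t$. A node of $\mathrm{An}(c)\setminus\{c\}$ has no child in $\mathrm{An}(t)\setminus\mathrm{An}(c)$, since this would give a directed path to $t$ avoiding $c$. All its neighbors in $M(\mathrm{An}(t))$ therefore lie in $\mathrm{An}(c)$. So for $j\in\mathrm{An}(c)$, every path from $\mathrm{fa}(j)$ to $t$ visits $c$.

**(c)** *If $r\in\mathrm{An}(t)$, $c\ne t$, and $\{c\}$ screens $\{t\}$ from $r$, then $c$ is a bottleneck and $r\in\mathrm{An}(c)$.* A directed path from $r$ to $t$ must visit $c$, so $r\in\mathrm{An}(c)$ and $c\in\mathrm{An}(t)$. Suppose a directed path from $A=\mathrm{An}(c)\setminus\{c\}$ to $t$ avoids $c$. The set $A$ induces a connected subgraph of $M(\mathrm{An}(t))$, because each of its nodes leads to a parent of $c$, and these parents are pairwise adjacent. It also meets $\mathrm{fa}(r)$: it contains $r$ if $r\ne c$, and a parent of $r$ otherwise. We obtain a path from $\mathrm{fa}(r)$ to $t$ avoiding $c$, which contradicts screening.

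**Proof of Theorem 3.5.** *The inequality.* Theorem 3.2 and (b) give

$$b_t\stackrel{+}{\le}\delta(C_t)+a(W_t)+\mu.$$

Write $C_t=\{c_1,\dots,c_p\}$, $A_i=\mathrm{An}(c_i)$ and $A=\bigcup_iA_i$. By (a), the $A_i$ are disjoint ancestral sets, so they are independent under $P$. Lemma 2.1(2) gives

$$\delta(A_i\mid\{c_i\})\stackrel{+}{\le}\delta(A_i\mid C_t\cup A_1\cup\dots\cup A_{i-1}).$$

The right sides sum to $\delta(A)-\delta(C_t)$. With Lemma 2.1(3), we get

$$\delta(C_t)-b(C_t)\stackrel{+}{\le}\delta(A)-\sum_i\delta(A_i)\stackrel{+}{\le}\mu.$$

This proves (3).

*Splitting the scores.* For the converse, round $\alpha$ and $\beta$ up to integers. This preserves the hypotheses and the zero entries. In topological order of $t$, write $\beta_t=\sum_r\beta_t^r$ with nonnegative integers satisfying

$$\beta_t^r\le\begin{cases}\alpha_r&\text{if }r\in W_t,\\ \beta_c^r&\text{if }r\in\mathrm{An}(c),\ c\in C_t,\\0&\text{if }r\notin\mathrm{An}(t).\end{cases}$$

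This is possible because the bounds sum to $\alpha(W_t)+\beta(C_t)$. Induction gives $\beta_t^r\le\alpha_r$. For parentless $r$, we have $\beta_r^r=\alpha_r$.

Moreover, $\beta_t^r\le\beta_c^r$ for *every* bottleneck $c$ of $t$ with $r\in\mathrm{An}(c)$. Indeed, if $c\notin C_t$, then $c$ is a proper ancestor of some $c'\in C_t$. It is then a bottleneck of $c'$, so $\beta_t^r\le\beta_{c'}^r\le\beta_c^r$ by induction.

*Realizing each part.* For each $r$, consider the list

$$d^r(\emptyset)=0,\qquad d^r(\{t\})=\beta_t^r\quad(t\in V),\qquad d^r(V)=\alpha_r.$$

We check (2). It is immediate if $S=V$, if $S=T$, or if $r\notin\mathrm{An}(T)$. Two cases remain.

- If $T=V$, screening means $\mathrm{fa}(r)\subseteq S$. Then $r$ is parentless and $S=\{r\}$, so equality holds.
- If $T=\{t\}$ with $r\in\mathrm{An}(t)$, the empty set does not screen it. A singleton that screens it is covered by (c) and the preceding paragraph.

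Theorem 3.3 provides $P^r$ and an intervention $Q^r$ on $r$ for each list. Let $P$ and $Q$ run these networks independently in parallel. Log-likelihood ratios add, so the ratio at $\{t\}$ is $\beta_t$. Only the $j$-th pair contributes to the right side of (5). Its contribution is its joint log-likelihood ratio $\alpha_j$. Lemma 2.3 completes the proof. ∎

**Proof of Corollary 3.6.** If $R\cap W_t=\emptyset$, then (3) gives $b_t\stackrel{+}{\le}b(C_t)+2\varepsilon_R$. An attainable list therefore cannot jump at $t$.

Conversely, set $\alpha_j=\beta_j$ for parentless $j$, set $\alpha_j=\max_t\beta_t$ for the other $j\in R$, and set $\alpha_j=0$ elsewhere. A parentless $j$ with $\beta_j>0$ is a jump with $W_j=\{j\}$, so $\alpha$ is supported in $R$.

Every parentless proper ancestor of $t$ is a bottleneck and lies outside $W_t$. If a jump $t$ has parents, then $W_t$ therefore contains a node $j$ with $\alpha_j\ge\beta_t$. Theorem 3.5 now applies to $(m\alpha,m\beta)$ for every $m$. ∎

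## D Two root causes

The following fact is due to Hammer et al. (2000). We recall its proof because we need it uniformly in the condition.

**Lemma D.1.** *For strings $s_1,\dots,s_N$ of length $O(L)$ and any string $w$, there is $h\in\mathcal H_N$ with $h(I)=K(s_I\mid w)+O(\log L)$ for all $I$.*

*Proof.* Let $\mathcal A$ be the finite set of tuples $s'$ that satisfy, for all $I$,

$$K(s'_I\mid w)\le K(s_I\mid w),\qquad K(s'\mid s'_I,w)\le K(s\mid s_I,w).$$

It contains $s$ and can be enumerated from $w$ and $O(\log L)$ bits. Hence $\log|\mathcal A|\ge K(s\mid w)-O(\log L)$.

For $Y$ uniform on $\mathcal A$, counting programs gives

$$H(Y_I)\le K(s_I\mid w)+1,\qquad H(Y\mid Y_I)\le K(s\mid s_I,w)+1.$$

The left sides sum to $\log|\mathcal A|$. By symmetry of information, the right sides sum to $K(s\mid w)+O(\log L)$. Both bounds are therefore tight up to $O(\log L)$. ∎

For a set function $d$ on $G_N$, define the linear expressions

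$$\pi(d)(I)=d(Z_I)-\sum_{i\in I}d(\{z_i\}),\qquad \eta(d)=\sum_{I\subseteq[N]}\big(d(S_0)-d(Z_I^+)\big).$$

**Lemma D.2.** *Every observation on $G_N$ satisfies*

$$\mathrm{dist}_\infty(\pi(\delta),\mathcal M_N)\le(N+1)\,\eta(\delta)+O(\log L).$$

*Proof.* Take $y$ and its profile $e$ from Lemma 2.1(4), applied to $S_0$. Then $e$ agrees with $\delta$ on subsets of $S_0$. The sets

$$A_I=\{r_1\}\cup\{u_i,z_i:i\in I\}$$

are ancestral. The parents of $v_I$ outside $Z_I$ are parentless and lie outside $A_I$. They are therefore independent of $X_{A_I}$, and $P(y_{v_I}\mid y_{A_I})=P(y_{v_I}\mid y_{Z_I})$. Lemma 2.1, applied to $(P,y)$, gives

$$\delta(Z_I^+)-\delta(Z_I)\stackrel{+}{\le}e(\{v_I\}\mid A_I)\stackrel{+}{\le}e(V)-e(A_I)\stackrel{+}{\le}\delta(S_0)-e(A_I).$$

Each summand of $\eta(\delta)$ is at least $-O(1)$. Together with monotonicity of $e$, this yields

$$0\stackrel{+}{\le}e(A_I)-\delta(Z_I)\stackrel{+}{\le}\eta(\delta).$$

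This also holds for $I=\emptyset$. Hence $f(I)=e(A_I)-e(A_\emptyset)$ satisfies

$$|f(I)-\delta(Z_I)|\stackrel{+}{\le}\eta(\delta).\tag{6}$$

Put $s_i=(y_{u_i},y_{z_i})$. Under $P$, these pairs are independent given the value of $r_1$. Symmetry of information gives

$$f(I)=-\sum_{i\in I}\log P(s_i\mid y_{r_1})-K(s_I\mid y_{r_1},P^*)+O(\log L).$$

Choose $h$ by Lemma D.1 with $w=(y_{r_1},P^*)$. The likelihood terms cancel in

$$f(I)-\sum_{i\in I}f(\{i\})=\hat h(I)+O(\log L).$$

Applying (6) to the at most $N+1$ terms on the left proves the lemma. ∎

**Proof of Proposition 4.2.** The list (4) has $\eta=0$ and $\pi=g$. If it is attainable, divide Lemma D.2 by $t_m$ and take limits. Since $\mathcal M_N$ is a closed cone, $g\in\mathcal M_N$.

For the converse, attainable lists form a closed set by a diagonal argument. It thus suffices to treat $g=\hat h$, where $h$ is the entropy function of a tuple $Y$ with rational probabilities. Constants in the rest of this proof may depend on $Y$.

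We use type classes, as do Chan and Yeung (2002). Let $m$ be a common denominator of the probabilities. Let $\mathcal T$ be the set of $m\times N$ arrays whose rows have exactly the distribution of $Y$ as their empirical distribution. Let $\mathcal T_I$ be its projection onto the columns in $I$. Then

$$\log|\mathcal T_I|=m\,h(I)+O(\log m).$$

Row permutations act transitively on $\mathcal T$, so each element of $\mathcal T_I$ has $|\mathcal T|/|\mathcal T_I|$ extensions. Put $\Omega=\prod_i\mathcal T_i$ and $\theta=1/(2|\Omega|)$, and define $P$ as follows.

- Node $r_1$ is *off* with probability $1-\theta$, and otherwise uniform on $\Omega$.
- Node $r_2$ is *off* with probability $1-\theta$, and otherwise *on*.
- Node $u_i$ is uniform on $\mathcal T_i$.
- Node $z_i$ copies $u_i$ if $r_1$ is off, and otherwise copies column $i$ of $r_1$.
- Node $v_I$ equals 1 if $r_2$ is on, or if the columns $z_i$ ($i\in I$) and $u_i$ ($i\notin I$) form an array in $\mathcal T$. Otherwise it equals 0.

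The intervention $Q$ makes $r_1$ uniform on $\mathcal T$ and turns $r_2$ on. For $x$ in its support,

$$Q(x_{Z_I})=Q(x_{Z_I^+})=\frac1{|\mathcal T_I|},\qquad Q(x_{S_0})=\frac1{|\mathcal T|},\qquad P(x_{Z_I})=\prod_{i\in I}\frac1{|\mathcal T_i|}.$$

Given $x_{Z_I}$, the verifier $v_I$ equals 1 under $P$ with probability $\theta+(1-\theta)p_I$, where

$$p_I=\frac{|\mathcal T|}{|\mathcal T_I|\prod_{i\notin I}|\mathcal T_i|}\ge\theta.$$

Hence $P(x_{Z_I^+})$ is within a factor of 2 of $|\mathcal T|/(|\mathcal T_I||\Omega|)$.

If $r_1$ is off and the $z_i$ form an array in $\mathcal T$, then all verifiers equal 1. So $P(x_{S_0})$ lies between $(1-\theta)/|\Omega|$ and $1/|\Omega|$.

Up to $O(\log m)$, the log-likelihood ratio is therefore $m\,g(I)$ on $Z_I$, and $m\,g([N])$ on $Z_I^+$ and $S_0$. All strings have length $O(m)$. Lemma 2.3 gives observations that attain (4) with $t_m=m$. ∎

**Proof of Theorem 4.1.** *Part 1.* Suppose finitely many laws generate all laws. Without their error terms, they define a polyhedral cone $\mathcal C$ on which every law holds exactly. The image

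$$\mathcal C'=\pi(\mathcal C\cap\{\eta=0\})$$

is polyhedral, and hence closed. We show that $\mathcal C'=\mathcal M_4$.

Let $\phi$ be a linear form that is nonnegative on $\mathcal M_4$ and whose coefficients have $\ell_1$-norm 1. By Lemma D.2,

$$\phi(\pi(\delta))+5\,\eta(\delta)\ge-O(\log L)$$

is a law. So every such $\phi$ is nonnegative on $\mathcal C'$, which gives $\mathcal C'\subseteq\mathcal M_4$.

Conversely, the observations constructed for Proposition 4.2 have $\delta(V)=O(m)$. Their full profiles, divided by $m$, therefore have a convergent subsequence. Its limit lies in $\mathcal C$ and has $\eta=0$ and $\pi=\hat h$. These functions $\hat h$ are dense in $\mathcal M_4$, so $\mathcal M_4\subseteq\mathcal C'$.

Thus $\mathcal M_4$ is polyhedral. By (1), so is $\mathcal H_4$, which contradicts Matúš's theorem.

*Part 2.* Given an integer-valued $h$, form $G_N$ and the list (4) for $g=\hat h$. By (1) and Proposition 4.2, $h\in\mathcal H_N$ if and only if this list is attainable with root causes in $\{r_1,r_2\}$ and $h([N])\ge h([N]\setminus\{i\})$ for all $i$. An algorithm for attainability would contradict Yashfe's theorem. ∎

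## E Cost profiles

**Proof of Theorem 5.2.** We abbreviate $c_j(y_{\mathrm{fa}(j)})$ to $c_j(y)$.

*Necessity.* A configuration on an ancestral set $B$ extends to $V$ at no further cost. For $S\subseteq B$, we may therefore compute $d(S)$ using only the nodes of $B$. In particular, $d(B)=\sum_{j\in B}c_j(x)$. Monotonicity is immediate.

For additivity, fix $y=x$ on $B\setminus(E\cup E')$. No family of a node in $B$ meets both sets, so the cost has the form $F(y_E)+F'(y_{E'})$. Both sides of the required identity equal $F(x_E)+F'(x_{E'})+\inf F+\inf F'$.

Additivity alone implies

$$d(B)=a(B)\quad\text{for ancestral }B.\tag{7}$$

To see this, let $j$ be the last node of $B$ in a topological order. Take $E=\{j\}$ and $E'=B\setminus\mathrm{fa}(j)$ to get $d(B)=d(B\setminus\{j\})+a_j$, and use induction. For a cost profile it follows that $a_j=c_j(x)$.

For packing, let $y$ have finite cost and satisfy $y_S=x_S$. Let $J$ be an $S$-module, and put $B=\mathrm{An}(J)$ and $E=J\setminus S$. Let $y'$ equal $y$ on $E$ and $x$ on $B\setminus E$. By the definition of a module, $y'$ agrees with $y$ on $\mathrm{fa}(j)$ for $j\in J$. It agrees with $x$ on $\mathrm{fa}(j)$ for $j\in B\setminus J$. Therefore

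$$d(B\setminus E)\le\sum_{j\in J}c_j(y)+a(B\setminus J),$$

that is, $d_S(J)\le\sum_{j\in J}c_j(y)$. Multiply by $\lambda_J$, sum over $J$, and take the infimum over $y$.

*The construction.* Let $d$ have the three properties. Then $a_j\ge0$ and (7) holds. By packing and linear programming duality, for each $S$ there is $w^S\in\mathbb R^V_{\ge0}$ with

$$w^S(V)\le d(S),\qquad w^S(J)\ge d_S(J)\quad\text{for all }S\text{-modules }J.$$

Each alphabet consists of two symbols $\star$ and $\bot$, and one label $[S]$ for each $S\subseteq V$. Let $x=(\star,\dots,\star)$. Let $y^S$ equal $\star$ on $S$ and $[S]$ elsewhere. Define

$$c_j(y)=\begin{cases}0&\text{if }y_j=\bot,\\ a_j&\text{if }y=x\text{ on }\mathrm{fa}(j),\\ w_j^S&\text{if }y=y^S\text{ on }\mathrm{fa}(j)\text{ and }\mathrm{fa}(j)\not\subseteq S,\\ \infty&\text{otherwise.}\end{cases}$$

In the third case the label determines $S$, so the definition is unambiguous. We show that the cost profile of $x$ is $d$.

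*Upper bound.* If $\mathrm{fa}(j)\subseteq S$, then $\{j\}$ is an $S$-module, and its score is $a_j$ by (7). So $a_j\le w_j^S$ for such $j$. The cost of $y^S$ is therefore at most $w^S(V)\le d(S)$.

*Lower bound.* Let $y$ have finite cost and satisfy $y_T=x_T$. The set $B=\{j:y_j\ne\bot\}$ is ancestral. For each label $[S]$ that occurs in $y$, put

$$E_S=\{j:y_j=[S]\},\qquad J_S=\{j\in B:\mathrm{fa}(j)\cap E_S\ne\emptyset\}.$$

Finite cost forces $y=y^S$ on $\mathrm{fa}(j)$ for all $j\in J_S$. Thus the sets $J_S$ are disjoint, $J_S\setminus S=E_S$, and no edge of $M(B)$ joins two different sets $E_S$.

Each $J_S$ is an $S$-module. Consider an edge $i\to j$ within $B$ with exactly one endpoint in $J_S$. Its tail $i$ lies in the family of that endpoint, so $y_i=y_i^S$. Also $i\notin E_S$, since otherwise both endpoints would lie in $J_S$. Hence $y_i=\star$ and $i\in S$.

Write $\ell(E)=d(B)-d(B\setminus E)$. All neighbors of $E_S$ in $M(B)$ lie in $\mathrm{An}(J_S)$. Additivity for the sets $E_S$ and $B\setminus\mathrm{An}(J_S)$ gives

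$$\ell(E_S)=d(\mathrm{An}(J_S))-d(\mathrm{An}(J_S)\setminus E_S).$$

By (7), this means $d_S(J_S)=a(J_S)-\ell(E_S)$. Additivity also gives $\sum_S\ell(E_S)=\ell(\bigcup_SE_S)$. The cost of $y$ is therefore

$$a(B)+\sum_S\big(w^S(J_S)-a(J_S)\big)\ \ge\ d(B)-\ell\Big(\bigcup_SE_S\Big)=d\Big(B\setminus\bigcup_SE_S\Big)\ \ge\ d(T).$$

The last step uses monotonicity, since $y$ equals $\star$ on $T$. ∎

**Proof of Corollary 5.3.** Given $P$, put

$$c_j(y)=-\log\frac{P(y_j\mid y_{\mathrm{pa}(j)})}{\max_{y_j'}P(y_j'\mid y_{\mathrm{pa}(j)})},\qquad c=\sum_jc_j.$$

Then $q^{-n}2^{-c(y)}\le P(y)\le2^{-c(y)}$. There are at most $q^n$ configurations, so $-\log P(x_S)$ is within $n\log q$ of the cost profile. Also $K(x_S\mid P^*)=O(\log q)$, since each value can be described by its position in its alphabet. This proves the first claim.

Conversely, take the cost network constructed above, and let $P(y_j\mid y_{\mathrm{pa}(j)})$ be proportional to $2^{-\lceil c_j(y)\rceil}$. Each normalizing sum lies between $1$ and $q=2^n+2$. The same estimates give $\delta(S)\stackrel{+}{=}d(S)$ for all $S$. Equation (7) with $B=V$ then gives $\mu\stackrel{+}{=}0$. ∎
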